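# The Cost of Arbitrary Heteroscedasticity in Sequential Bounded-Risk Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many extra observations are needed to keep the risk of least squares below a given level when the independent normal errors of a linear model may have arbitrary unknown variances. For regular designs, we construct a sequential procedure that meets the bound for every sequence of variances, once the pilot sample is large enough. If the variances happen to be equal, its expected sample size exceeds the optimal one by $2\kappa+o(1)$, where $\kappa\ge1$ is the normalized kurtosis of the design. We prove that no equivariant procedure does better. For balanced designs, dropping the assumption of equal variances therefore costs nothing to second order.

## 1. Introduction

A regression study often has to decide, while the data are arriving, when enough have been collected. The usual answer is to monitor an estimate of the error variance, which presumes that there is a single variance to estimate.

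This approach goes back to Stein (1945) and Chow and Robbins (1965), and Mukhopadhyay (1974) applied it to the point estimation of regression parameters. Simons (1968) showed that, for a normal mean, an exact coverage guarantee costs only a bounded number of extra observations. Woodroofe (1977, 1985) supplied second-order expansions and lower bounds. Most relevant here, Hu, Zhuang and Zhao (2023) proposed an accelerated, $k$-at-a-time procedure $\mathcal P(\rho,k)$ for linear models. With a common variance and a target $b$, it has risk $b+o(b)$ and bounded expected oversampling. In their application to online sales, the common variance was retained after a Breusch–Pagan $p$-value of $0.059$. That close decision raises a question: what would it cost to do without the assumption altogether?

Existing work answers only parts of this question. Aoshima and Yata (2010) obtained second-order results for finitely many known groups, each with its own variance. Glynn and Whitt (1992) proved first-order validity of stopping rules based on a strongly consistent variance estimator, for which the estimator of White (1980) is the natural candidate in regression. Blanchet, Glynn and Yang (2026) extended first-order validity to infinite variance and long-range dependence. These are limit theorems for a fixed data-generating law. Exact guarantees over all variance patterns are known for tests with a fixed sample size (Bakirov and Székely, 2006; Pötscher and Preinerstorfer, 2025). We know of no earlier sequential procedure that combines such a guarantee with bounded oversampling.

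In this paper, we construct one and determine the smallest possible oversampling. Every observation may have its own variance, with no bound and no model, and the risk is still at most $b$. Under equal variances, the procedure uses $2\kappa+o(1)$ more observations on average than a statistician who knows the variance. The constant $2\kappa$ is optimal, and it does not depend on the batch size.

Section 2 formulates the problem and states the two theorems. Section 3 gives illustrations, Section 4 contains the proofs, and Section 5 closes with some limitations.

## 2. Sequential Point Estimation in a Heteroscedastic Linear Model

Consider the model
$$Y_i=x_i'\beta+\varepsilon_i,\qquad i=1,2,\dots,\tag{2.1}$$
where the $x_i\in\mathbb R^p$ are nonrandom and the errors $\varepsilon_i\sim N(0,\sigma_i^2)$ are independent. The positive numbers $\sigma_1,\sigma_2,\dots$ are unknown and unrestricted.

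We assume throughout that, for some positive definite $\Sigma$ and some $C_0$,
$$C_0^{-1}\le|x_i|\le C_0,\qquad \Big\|\sum_{i=n+1}^{n+t}(x_ix_i'-\Sigma)\Big\|\le C_0\sqrt{t\log(n+t+1)}\quad(n\ge0,\ t\ge1),\tag{2.2}$$
and that the following limit exists:
$$\kappa=\lim_{n\to\infty}n^{-1}\sum_{i=1}^n g_i^2,\qquad g_i=p^{-1}x_i'\Sigma^{-1}x_i.\tag{2.3}$$
With an intercept, these conditions hold for periodic full-rank designs. By Hoeffding's inequality, they also hold for almost every realization of bounded i.i.d. regressors with a nonsingular second moment matrix. The averages of the $g_i$ tend to one, so $\kappa\ge1$. The number $p^2\kappa$ is an uncentered version of Mardia's (1970) kurtosis.

Given $n$ observations, let $A_n=\sum_{i\le n}x_ix_i'$ and $h_{ij}=x_i'A_n^{-1}x_j$, where we suppress $n$ in $h_{ij}$. Let $\hat\beta_n$ be the least squares estimator and $e_n$ its residual vector. The loss and the fixed-sample risk are
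$$L_n=n^{-1}(\hat\beta_n-\beta)'A_n(\hat\beta_n-\beta),\qquad \mathsf E L_n=n^{-1}\sum_{i\le n}h_{ii}\sigma_i^2 .\tag{2.4}$$
Hu, Zhuang and Zhao print $A_n^{-1}$ in the loss, but their risk $p\sigma^2/n$ is that of (2.4). We set $L_\infty=0$, and seek a stopping time $N$ with $\mathsf EL_N\le b$. When all variances equal $\sigma^2$, the benchmark is the optimal sample size
$$n^*=p\sigma^2/b .$$

To estimate the risk, put $K_{ij}=(h_{ii}+h_{jj})h_{ij}-\sum_{l\le n}h_{il}h_{ll}h_{lj}$. For nonzero $v\in\mathbb R^n$, define
$$r_n(v)=\frac1n\sum_ih_{ii}v_i^2,\qquad a_n(v)=\sum_iK_{ii}v_i^2+\frac{4}{n\,r_n(v)}\sum_{i\ne j}K_{ij}h_{ij}v_i^2v_j^2 .$$
White's estimator gives $r_n(e_n)$, and we add a correction to it. With a pilot size $m$ and $b_1=b\{1-\exp(-\log^{3/2}m)\}$, define
$$\hat R_n=r_n(e_n)+\frac{a_n(e_n)}n,\qquad z_n=1-n^{-3/10}+n^{3/4}\log\frac{b_1}{\hat R_n}.\tag{2.5}$$

Our procedure $\mathcal R(k)$ takes $m$ observations and then samples $k$ at a time, where $k\ge1$ is fixed. It has three parts, which use independent auxiliary randomizations.

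1. **Proposal.** Let $Z_n$ be the maximum of $0$ and the $z_j$ with $j\le n$, $j\in\{m,m+k,m+2k,\dots\}$. Put $d_n=Z_n-Z_{n-1}$. At time $n$, toss a coin with success probability $\min(1,d_n)$. Let $T$ be the time of the first success.

2. **Check.** Reject $T$ with probability $\alpha_T$. Here $\alpha_n=\min(1,e^{\Lambda_n})$, and $\Lambda_n$ is the largest of $z_m+2$, $\max_{m\le j\le n}(z_j-\log^2j)$, and
$$\max_{m\le j\le i\le n}\min\Big\{z_j+2,\ \ j^{1/16}\big|z_i-z_j-(i-j)j^{-1/4}\big|-\log^2j\Big\}.\tag{2.6}$$

3. **Reserve rule.** Put $\delta=m^{-1/8}$, draw $U$ uniformly from $[\delta,2\delta]$, and let $\mathcal N=\{m+kj^2:j\ge0\}$. Define $T'=\inf\{n\in\mathcal N:\hat R_n\le b_1e^{-U}\}$.

The final sample size is $N=T$ if $T$ is finite and not rejected, and $N=T'$ otherwise. We report $\hat\beta_N$. For large $m$, at $n=T'$ we have $z_n\ge n^{5/8}\ge\log^2n$, so any proposal made at or after $T'$ is rejected. Hence $N\le T'$, and $N$ is a stopping time.

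The coins remove the effect of overshooting the boundary. The term $a_n$ offsets the shrinkage of the residuals and the correlation between stopping and the loss. That correlation depends on the speed at which $z_n$ rises, so the check sends paths of unusual speed to the slightly conservative reserve rule.

For the second-order result, we use limit operations like those of Hu, Zhuang and Zhao:
$$m\to\infty,\qquad n^*=O(m^{r_0})\ \text{ for some fixed } r_0>1,\qquad \limsup m/n^*<1.\tag{2.7}$$

**Theorem 2.1.** *There is an $m_1$, depending only on the design and $k$, such that $\mathcal R(k)$ has the following properties for $m\ge m_1$.*

*(i) For every $b>0$, every $\beta$, and every sequence $(\sigma_i)$,*
$$\mathsf EL_N\le b .$$
*Moreover, $N<\infty$ with probability one whenever $\sum_{i\le n}\sigma_i^2=o(n^2)$, that is, whenever $\mathsf EL_n\to0$.*

*(ii) Fix a sequence $(\sigma_i)$ bounded away from $0$ and $\infty$, and let $n^\circ(b)=\min\{n\ge m:\mathsf EL_n\le b\}$. If $m\to\infty$ and $mb\to0$, then $\limsup\mathsf EN/n^\circ(\gamma b)\le1$ for every $0<\gamma<1$.*

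*(iii) If $\sigma_i\equiv\sigma$, then under (2.7),*
$$\mathsf E[N-n^*]=2\kappa+o(1).$$

Call a possibly randomized procedure $(N,\tilde\beta)$ *equivariant* if the event $\{N=n\}$, and $\tilde\beta-\hat\beta_n$ on that event, depend on the data only through $e_n$. Its loss is (2.4) with $\tilde\beta$ in place of $\hat\beta_n$. This class contains $\mathcal P(\rho,k)$ and $\mathcal R(k)$. It also allows weighted least squares with weights estimated from the residuals.

**Theorem 2.2.** *Fix $\sigma>0$ and a small $t_0>0$, and consider equivariant procedures along a sequence $b\to0$.*

*(i) Suppose the risk is at most $b$ whenever $\sigma_i^2=\sigma^2/(1-tg_i)$ for all $i$, with $|t|\le t_0$. Then, under $\sigma_i\equiv\sigma$,*
$$\liminf\mathsf E[N-n^*]\ge2\kappa .$$

*(ii) If the bound is required instead for the constant variances $\sigma_i^2=\sigma^2/(1-t)$, $|t|\le t_0$, the same conclusion holds with $2$ in place of $2\kappa$.*

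Thus $2\kappa$ is the exact second-order cost. A single one-parameter family of variance patterns already forces this cost, and protection against all other patterns adds nothing to it.

## 3. Illustrations

**The size of the cost.** Table 1 evaluates (2.3) for some designs. By the equivalence theorem of Kiefer and Wolfowitz (1960), $g_i\equiv1$ when the design measure is D-optimal.

*Table 1: Optimal oversampling $2\kappa$*

| Design | $2\kappa$ |
|---|---|
| Balanced one-way layout, or a D-optimal design measure | $2$ |
| Intercept and one uniform regressor | $2.4$ |
| Intercept and $p-1$ independent uniform regressors | $2+1.6(p-1)/p^2$ |
| One-way layout with proportions $w_1,\dots,w_p$ | $2p^{-2}\sum_jw_j^{-1}$ |

When $\kappa=1$, Theorem 2.2(ii) shows that knowing the variances to be equal would save nothing to second order.

**Acceleration has unbounded risk.** Let $\rho<1$. With positive probability, $\mathcal P(\rho,k)$ ends its sequential stage at time $m$ and commits to a fixed size larger than $m$. This event does not involve $\varepsilon_{m+1}$, so the risk tends to infinity with $\sigma_{m+1}$.

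**Lowering the threshold is expensive.** Take $p=1$ and $x_i\equiv1$. Stop at the first $n\ge m$ with $S_n^2/n\le b'$, where $S_n^2$ is the sample variance. Let the first $m$ variances equal $b'(m+\sqrt m)$, and let all later ones equal $v$.

Then $\mathsf P(N=m)\ge c>0$ uniformly in $m$, and the conditional risk on this event is $b'(1+m^{-1/2})$. Conditionally on $N>m$, as $v\to\infty$ we have $Nb'/v\to1$, and $L_N/b'$ tends in law to $\chi_1^2$ by Anscombe's theorem. By Fatou's lemma, the worst-case risk is at least $b'(1+cm^{-1/2})$. Choosing $b'$ to bring this down to $b$ raises the target size $\sigma^2/b'$ above $n^*$ by at least $cn^*/\sqrt m$. Under (2.7), this is at least $c\sqrt{n^*}$.

**Heavy tails.** By conditioning, the risk bound remains valid when $\varepsilon_i=\sigma_i\xi_i$, the $\xi_i$ are i.i.d. standard normal, and $(\sigma_i)$ is any positive random sequence independent of them. If the $\sigma_i$ are i.i.d. with finite mean, then $\sum_{i\le n}\sigma_i^2=o(n^2)$ almost surely, so sampling terminates. This covers Laplace errors and Student errors with more than one degree of freedom. For $t_2$ errors, least squares has infinite risk at every fixed sample size, yet $\mathsf EL_N\le b$.

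## 4. Proofs

Following Efron (1969), we condition on the magnitudes of the errors and use only the randomness of their signs. The idea of randomizing a threshold so that the decision reveals little about the data is borrowed from adaptive data analysis (Dwork et al., 2015).

### 4.1. Preliminaries

Replacing $x_i$ by $\Sigma^{-1/2}x_i$, we may assume $\Sigma=\mathbb I$. Unless stated otherwise, the constants $c,C>0$ and all implied constants depend only on the design and $k$, and $m$ is sufficiently large. The symbol $\tilde O$ allows an extra fixed power of the logarithm of the sample size under discussion. We write $\psi_m$ for any bound of the form $C\exp(-c\log^2m)$.

By (2.2), $nA_n^{-1}=\mathbb I+\tilde O(n^{-1/2})$. Hence, for $n\ge m$,
$$h_{ii}\asymp n^{-1},\qquad h_{ij}=O(n^{-1}),\qquad K_{ij}=O(n^{-2}).$$
Also,
$$A_n^{-1}-A_{n+1}^{-1}=A_n^{-1}x_{n+1}x_{n+1}'A_{n+1}^{-1},\tag{4.1}$$
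so passing from $n$ to $n+1$ changes $h_{ij}$ by $O(n^{-2})$ and $K_{ij}$ by $O(n^{-3})$. Furthermore, $r_n(v)\asymp|v|^2/n^2$ and $a_n(v)=O(r_n(v))$. The partial derivatives of $a_n$ with respect to the variables $v_i^2$ are $O(n^{-2})$.

Let $\mathsf P^*$, $\mathsf E^*$ and $\|\cdot\|_*$ denote probability, expectation and the $L^2$ norm given all the $|\varepsilon_i|$. The signs are then independent and uniform. For a quadratic form $f=\sum F_{ij}\varepsilon_i\varepsilon_j$ with symmetric coefficients,
$$\|f\|_*^2=\Big(\sum_iF_{ii}\varepsilon_i^2\Big)^2+2\sum_{i\ne j}F_{ij}^2\varepsilon_i^2\varepsilon_j^2,\qquad \mathsf P^*(|f|>t\|f\|_*)\le Ce^{-ct}.\tag{4.2}$$
The tail bound follows from Bonami's (1970) inequality: for $q\ge2$, the $L^q$ norm of a polynomial of degree at most two in random signs is at most $q-1$ times its $L^2$ norm.

Write $r_n$ and $a_n$ for the values at $v=(\varepsilon_1,\dots,\varepsilon_n)$, and put
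$$Q_n=\sum_{i\le n}\varepsilon_i^2,\qquad V_n=\sum_{i,j\le n}K_{ij}\varepsilon_i\varepsilon_j,\qquad R_n=r_n+\frac{a_n}n,\qquad y_n=\log\frac{b_1}{R_n}.$$
Since $L_n=n^{-1}\sum h_{ij}\varepsilon_i\varepsilon_j$, direct calculation gives $\|L_n\|_*+\|V_n\|_*\le Cr_n$ and
$$\mathsf E^*L_n=r_n,\qquad r_n(e_n)=r_n-\frac{V_n}n,\qquad a_n=\mathsf E^*V_n+\frac{2\,\mathsf{Cov}^*(V_n,L_n)}{r_n}.\tag{4.3}$$

Call $n$ *good* if $L_n+|V_n|\le r_n\log^2n$, and *bad* otherwise. By (4.2), $\mathsf P^*(n\text{ is bad})\le\psi_n$. Let $G_j$ be the event that every $n>j$ is good, and put $G=G_{m-1}$. Then $\mathsf P^*(G^c)\le\psi_m$.

By the Cauchy–Schwarz inequality, $\sum_i|e_{ni}^2-\varepsilon_i^2|\le2\sqrt{nL_nQ_n}$. Thus $|a_n(e_n)-a_n|\le C\sqrt{L_nr_n/n}$. At every good $n$, it follows that
$$\hat R_n=R_n-\frac{V_n}n+\tilde O(r_nn^{-3/2}),\qquad \Big|\log\frac{\hat R_n}{R_n}\Big|\le\ell_n:=\frac{2\log^2n}{n}.\tag{4.4}$$

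A superscript $0$ marks a quantity computed with $R_n$ in place of $\hat R_n$. Such quantities depend only on the magnitudes. The bounds on $h_{ii}$ and $a_n$ give $R_{n+1}\ge(1-C/n)R_n$, and therefore
$$z_{n+1}^0\le z_n^0+Cn^{-1/4}\qquad\text{whenever }y_n\le1.\tag{4.5}$$

### 4.2. The risk bound

We begin with the reserve rule.

**Lemma 4.1.** *We have $\mathsf E^*[L_{T'};G]\le b_1(1-\delta/2)$. For every $j\ge m-1$, we also have $\mathsf E^*[L_{T'}^2;G_j,\,T'>j]\le Cb^2$.*

**Proof.** Let $n_0$ be the first $n\in\mathcal N$ with $n>j$ and $y_n>U+\ell_n$. On $G_j\cap\{j<T'<\infty\}$, (4.4) shows that either $T'=n_0$ or $|y_{T'}-U|\le\ell_{T'}$. Hence, on that event, for $q=1,2$,
$$L_{T'}^q\le L_{n_0}^q+\sum_{n\in\mathcal N}L_n^q\,\mathsf I\{|y_n-U|\le\ell_n\}.$$
Neither $n_0$ nor the indicators depend on the signs. If $n_0$ is finite, then $r_{n_0}\le b_1e^{-\delta}(1+C/m)$. The $n$th indicator has conditional mean at most $2\ell_n/\delta$, and it vanishes unless $r_n\le2b$. Finally,
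$$\sum_{n\in\mathcal N}\ell_n/\delta=O(m^{-3/8}\log^2m)=o(\delta).$$
Both claims now follow from $\mathsf E^*L_n=r_n$ and $\|L_n\|_*\le Cr_n$. ∎

The next lemma lets us discard rare events. It is the only step in the risk bound that uses normality beyond symmetry.

**Lemma 4.2.** *For every sequence $(\sigma_i)$, we have $\mathsf EL_N^{3/2}\le Cb^{3/2}$.*

**Proof.** We first show that
$$\mathsf E\big[(Q_n/|e_n|^2)^2\big]\le Cn^2.\tag{4.6}$$
Split $(\varepsilon_1,\dots,\varepsilon_n)=v+w$, where $v$ retains five coordinates with the largest variances. Let $\sigma_0^2$ be the smallest of these five variances.

The corresponding block of $\mathbb I-(h_{ij})$ has all eigenvalues at least $1/2$. Consequently $Q_n\le C(|e_n|^2+|w|^2)$. Also $|e_n|^2\ge|v-v_0|^2/2$, where $v_0$ minimizes $|e_n|^2$ over $v$ for the given $w$. Since $v/\sigma_0$ has a density on $\mathbb R^5$ bounded by one, $\mathsf E[|e_n|^{-4}\mid w]\le C\sigma_0^{-4}$. Together with $\mathsf E|w|^4\le3n^2\sigma_0^4$, this proves (4.6).

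On $\{N=n\}$ we have $\hat R_n\le2b$, so $|e_n|^2\le Cbn^2$ and $L_n\le Q_n/n\le Cbn\,Q_n/|e_n|^2$. Hence
$$\mathsf E[L_N^2;N\le j]\le Cb^2j^5.\tag{4.7}$$

Next, suppose that $G_j$ occurs and that a proposal $T>j$ is accepted. Let $\nu_j$ be the first $n>j$ with $z_n^0\ge-1$. Since $z_T>0$, (4.4) gives $\nu_j\le T$ and $z_{\nu_j}>-2$. Acceptance requires $\Lambda_T<0$. Thus $z_T<\log^2T$, and the pair $(\nu_j,T)$ in (2.6) gives
$$T-\nu_j\le T^{1/4}(\log^2T+3)\le T/2 .$$
Also $r_T\le3b$, so $Q_T\le Cb\nu_j^2$. Therefore
$$L_T\le C\nu_j^{-2}\max\Big\{\Big|\sum_{i\le n}x_i\varepsilon_i\Big|^2:\ n\le2\nu_j,\ Q_n\le Cb\nu_j^2\Big\}.$$
The range of this maximum depends only on the magnitudes. By Doob's $L^4$ inequality, the right side has $\|\cdot\|_*$ norm at most $Cb$.

Let $J$ be the last bad time, with $J=m-1$ on $G$. It is finite almost surely. The last bound, Lemma 4.1 and (4.7) give $\mathsf E[L_N^2;G]\le Cb^2$ and $\mathsf E[L_N^2;J=j]\le Cb^2j^5$ for $j\ge m$. By Hölder's inequality,
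$$\mathsf EL_N^{3/2}\le Cb^{3/2}\Big(1+\sum_{j\ge m}j^{15/4}\psi_j^{1/4}\Big)\le Cb^{3/2}.\qquad∎$$

For the main estimate, let $q_n=\prod_{j=m}^n\{1-\min(1,d_j)\}$, which is the probability of $T>n$ given the data. Define
$$\nu=\inf\{n\ge m:z_n^0\ge-1\},\qquad \mathcal W=\{n\ge\nu:\Lambda_n^0<1\},$$
$$\pi^0=1-\sum_{n\in\mathcal W}(q_{n-1}^0-q_n^0)(1-\alpha_n^0).$$

**Lemma 4.3.** *There is an event $G'\subset G$, determined by the errors, such that $\mathsf P^*(G'^c)\le\psi_m$ and*
$$-Cb\,(\nu^{-21/20}+\pi^0)-b\psi_m\ \le\ \mathsf E^*[L_N;G']-b_1\ \le\ b\psi_m .$$

**Proof.** On $G$, (4.4) gives, for all $n\ge m$,
$$|z_n-z_n^0|\le2n^{-1/4}\log^2n,\qquad|\Lambda_n-\Lambda_n^0|\le4m^{-3/16}\log^2m\le m^{-1/6}.\tag{4.8}$$
So on $G$ we have $T\ge\nu$, and $T$ can be accepted only if $T\in\mathcal W$. If $\mathcal W$ is empty, then $\pi^0=1$ and $N=T'$ on $G$. In that case Lemma 4.1 proves the claim with $G'=G$.

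Assume from now on that $\mathcal W$ is nonempty. Then $\nu>m$, because $\Lambda_n^0\ge z_m^0+2$. Put
$$s=\nu^{1/4},\qquad u_n=-1+(n-\nu)/s,\qquad\theta=\nu^{-1/16}\log^3\nu .$$

*Step 1: the window is short.* By (4.5), $z_\nu^0=-1+O(1/s)$. For $n\in\mathcal W$, the pair $(\nu,n)$ in (2.6) gives $|z_n^0-u_n|\le\theta/4$, and we also have $z_n^0<1+\log^2n$. Since $\Lambda_n^0$ is nondecreasing, it follows that
$$\mathcal W=\{\nu,\dots,\nu'\},\qquad\nu'-\nu=\tilde O(s),\qquad r_n=b_1\{1+\tilde O(\nu^{-3/4})\}\quad(n\in\mathcal W).\tag{4.9}$$
For $n\in\mathcal W$,
$$nr_n-\nu r_\nu=\sum_{\nu<i\le n}h_{ii}\varepsilon_i^2+O\big((n-\nu)\nu^{-2}Q_\nu\big),$$
so $Q_n-Q_\nu=\tilde O(bs\nu)$.

Let $M_n=\sum_{i\ne j\le n}x_ix_j'\varepsilon_i\varepsilon_j$, and consider the quadratic forms
$$L_n-L_\nu,\qquad V_n-V_\nu,\qquad\text{the entries of }\nu^{-2}(M_n-M_\nu).\tag{4.10}$$
Their coefficients are $\tilde O(s\nu^{-3})$ when $i,j\le\nu$, and $O(\nu^{-2})$ otherwise. By (4.2), their norms are at most
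$$\tilde O(s\nu^{-3}Q_\nu)+C\nu^{-2}\sqrt{Q_n(Q_n-Q_\nu)}=\tilde O(b\nu^{-3/8}).$$
By (4.3), we then also have $a_n-a_\nu=\tilde O(b\nu^{-3/8})$.

Let $G'$ be the part of $G$ on which each form in (4.10), for $n\in\mathcal W$, and each entry of $M_\nu$ is at most $\log^2\nu$ times its norm in absolute value. By (4.2), $\mathsf P^*(G'^c)\le\psi_m$. On $G'$, (4.4) yields
$$z_n=z_n^0+\omega+\tilde O(\nu^{-5/8})\quad(n\in\mathcal W),\qquad\omega=\frac{V_\nu}{s\,r_\nu}=\tilde O(1/s).\tag{4.11}$$
Thus the signs act on the whole window through the single shift $\omega$.

*Step 2: the stopping probabilities.* Work on $G'$, with $n\in\mathcal W$. We have $|Z_n^0-u_n^+|\le\theta/2$ and $Z_n-Z_n^0=\tilde O(1/s)$. Both maxima vanish if $u_n<-\theta$. If $u_n>\theta$, then $Z_n=Z_n^0+\omega+\tilde O(\nu^{-5/8})$. By (4.5), $d_n^0=O(1/s)$, and hence $d_n=\tilde O(1/s)$.

With $\varphi(x)=-x-\log(1-x)$, we can write
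$$\log q_n=-Z_n-\sum_{j\le n}\varphi(d_j),$$
and similarly for $q_n^0$. Near zero, $\varphi(x)=O(x^2)$ and $\varphi'(x)=O(x)$. The $O(s\theta)$ indices with $|u_j|\le2\theta$ contribute $\tilde O(\theta/s)$ to either sum. For $u_j>2\theta$, we have $d_j-d_j^0=\tilde O(\nu^{-5/8})$. The two sums therefore differ by $\tilde O(\theta/s)$, and each is $\tilde O(1/s)$. We obtain
$$q_n^0=e^{-u_n^+}\{1+O(\theta)\},\qquad q_n=q_n^0\{1+\tilde O(1/s)\},\tag{4.12}$$
$$\sum_{n\in\mathcal W}\big|q_n^0-q_n-\omega e^{-u_n}\mathsf I\{u_n>0\}\big|=\tilde O(\theta).\tag{4.13}$$
In (4.13), each term with $|u_n|\le\theta$ is $\tilde O(1/s)$, and each term with $u_n>\theta$ is $\tilde O(\theta/s)$.

Let $F$ be the event that no proposal is accepted, and let $\pi$ be its probability given the data. Since $\alpha_{\nu'+1}=\alpha_{\nu'+1}^0=1$,
$$\pi=\sum_{n\in\mathcal W}(q_{n-1}-q_n)\alpha_n+q_{\nu'}=\alpha_\nu+\sum_{n\in\mathcal W}q_n(\alpha_{n+1}-\alpha_n).$$
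All terms are nonnegative. Replace $\alpha$ by $\alpha^0$ in the first form, using (4.8). Then replace $q$ by $q^0$ in the second form, using (4.12). This gives
$$\pi=\pi^0\{1+O(m^{-1/6})\},\qquad q_{\nu'}+e^{-u_{\nu'}^+}\le C\pi^0.\tag{4.14}$$

*Step 3: the loss at the proposal.* Let $\tau=\min\{\max(T,\nu),\nu'\}$. Under $\mathsf P^*$, this is a bounded stopping time for the signs and coins, and $M_n$ is a mean-zero martingale. Doob's inequality gives $\|L_\tau\|_*\le Cb$.

Put $B_n=(nA_n)^{-1}$ and $\Gamma_n=B_n-B_{n+1}$. Since $L_n-r_n=\mathsf{tr}(B_nM_n)$, optional stopping gives
$$\mathsf E^*[L_\tau-r_\tau]=-\mathsf E^*\sum_{n=\nu}^{\nu'-1}q_n\,\mathsf{tr}(\Gamma_nM_n)=\mathsf E^*\sum_{n=\nu}^{\nu'-1}(q_n^0-q_n)\,\mathsf{tr}(\Gamma_nM_n).\tag{4.15}$$
By (4.1), $\nu^3\Gamma_n=\mathbb I+x_{n+1}x_{n+1}'+\tilde O(\nu^{-1/2})$. Summation by parts, (2.2) and (4.14) show that
$$\begin{aligned}\sum_{n=\nu}^{\nu'-1}e^{-u_n}\mathsf I\{u_n>0\}\Gamma_n&=\nu^{-3}\big\{2s(1-e^{-u_{\nu'}^+})\mathbb I+\tilde O(\sqrt s)\big\}\\&=2s\nu^{-1}B_\nu+O\big(s\nu^{-3}(\theta+\pi^0)\big).\end{aligned}$$
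By (4.10) and (4.13), the last sum in (4.15) therefore equals, on $G'$,
$$\frac{2V_\nu(L_\nu-r_\nu)}{\nu\,r_\nu}+\tilde O\big(b(\theta+\pi^0)/\nu\big).$$
Both that sum and this main term have norm at most $Cb$, so $G'^c$ contributes at most $b\psi_m$. Using (4.3), we get
$$\mathsf E^*[L_\tau-r_\tau]=\frac{a_\nu-\mathsf E^*V_\nu}{\nu}+\tilde O\big(b(\theta+\pi^0)/\nu\big)+O(b\psi_m).\tag{4.16}$$

It remains to evaluate $\mathsf E^*r_\tau$. On $G'$, for $n\in\mathcal W$, (4.4) and (2.5) give
$$r_n=\hat R_n-\frac{a_\nu-V_\nu}{\nu}+\tilde O(b\nu^{-11/8}),$$
$$\hat R_n=b_1\big\{1-\nu^{-3/4}(z_n-1)-\nu^{-21/20}+\tilde O(\nu^{-3/2})\big\}.$$
On $G'$, the coins satisfy the exact identity
$$\mathsf E[Z_\tau\mid\text{data}]=\sum_{n\in\mathcal W}q_{n-1}d_n=1-q_{\nu'}.$$
If $T\le\nu'$, then $z_\tau=Z_\tau$. Otherwise the two differ by $\tilde O(1)$. Hence $\mathsf E[z_\tau-1\mid\text{data}]=\tilde O(\pi^0)$. Again $G'^c$ contributes at most $b\psi_m$, because $r_\tau\le Cb$ and $\|a_\nu-V_\nu\|_*\le Cb$.

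When we add $\mathsf E^*r_\tau$ to (4.16), the terms involving $a_\nu-V_\nu$ cancel. What remains is
$$\mathsf E^*L_\tau=b_1\big\{1-\nu^{-21/20}+\tilde O(\nu^{-17/16})+O(\pi^0m^{-1/6})+O(\psi_m)\big\}.\tag{4.17}$$

*Step 4: rejected proposals.* On $G'$,
$$L_N=L_\tau+(L_{T'}-L_\tau)\,\mathsf I\{F\}.$$
Given the data, $F$ is independent of $T'$. By (4.14) and Lemma 4.1,
$$0\le\mathsf E^*[L_{T'};F\cap G']\le b_1\pi^0(1+Cm^{-1/6})(1-\delta/2).$$
On $G'$ we have $L_\tau=L_\nu+\tilde O(b\nu^{-3/8})$, so (4.9) and (4.14) give
$$\mathsf E^*[L_\tau;F\cap G']=b_1\pi^0\{1+O(m^{-1/6})\}.$$
Combining these with (4.17) and $\mathsf E^*[L_\tau;G'^c]\le b\psi_m$ proves the lower bound. Since $21/20<17/16$, it also gives
$$\mathsf E^*[L_N;G']\le b_1\Big\{1-\tfrac12\nu^{-21/20}-\pi^0\big(\tfrac12m^{-1/8}-Cm^{-1/6}\big)\Big\}+b\psi_m .$$
For large $m$, this is at most $b_1+b\psi_m$. ∎

**Proof of Theorem 2.1(i).** By Lemma 4.2 and Hölder's inequality, $\mathsf E[L_N;G'^c]\le b\psi_m$. Lemma 4.3 then yields
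$$\mathsf EL_N\le b\{1-\exp(-\log^{3/2}m)+\psi_m\}\le b$$
for all $m\ge m_1$. No constant in the argument depends on $b$, $\beta$ or $(\sigma_i)$.

If $\sum_{i\le n}\sigma_i^2=o(n^2)$, then $\hat R_n\le CQ_n/n^2\to0$ in probability. Hence $N\le T'<\infty$ almost surely. ∎

### 4.3. The expected sample size

Suppose that all $\sigma_i^2\le v$. For $n\in\mathcal N$ with $n\ge Cv/b$, we have $\mathsf P(T'>n)\le\mathsf P(\chi_n^2>2n)\le e^{-cn}$. Thus
$$\mathsf EN^2\le\mathsf ET'^2\le C(m+v/b)^2.\tag{4.18}$$

**Proof of Theorem 2.1(ii).** Here constants may also depend on $\gamma$ and $(\sigma_i)$. Let $n'$ be the first point of $\mathcal N$ at or after $n^\circ(\gamma b)$. Then $n'\sim n^\circ(\gamma b)\asymp1/b$, and $\mathsf EL_{n'}\le\gamma b\{1+o(1)\}$. Since $\mathsf{Var}(r_{n'})=O(n'^{-3})$, (4.4) shows that $\hat R_{n'}/\mathsf EL_{n'}\to1$ in probability. Hence $\mathsf P(T'>n')\to0$. By (4.18) and the Cauchy–Schwarz inequality, $\mathsf EN\le n'+o(1/b)$. ∎

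We next use the elementary identity
$$N-n^*=\frac{(N-n^*)^2}{N}+n^*\Big(1-\frac{n^*}N\Big).\tag{4.19}$$

**Proof of Theorem 2.1(iii).** Under (2.7), both $\psi_m$ and $1-b_1/b$ tend to zero faster than any power of $1/n^*$. Put $\Phi_n=\sum_{i\le n}x_ix_i'(\varepsilon_i^2-\sigma^2)$, so that
$$nr_n=p\sigma^2+\mathsf{tr}(A_n^{-1}\Phi_n).$$
By Bernstein's inequality, with probability at least $1-\psi_m$,
$$\|\Phi_i-\Phi_j\|\le\sigma^2\sqrt{i-j}\,\log^2n^*\qquad(0\le j<i\le2n^*).$$
This event depends only on the magnitudes, and we work on it for now.

For $m\le n\le2n^*$, we have $y_n=\log(n/n^*)+O(n^{-1/2}\log^2n^*)$. Put $w=\sqrt{n^*}\log^3n^*$. Then $z_n^0\le-m^{1/4}$ for $m\le n\le n^*-w$, whereas $z_n^0>0$ at $n=\lceil n^*+w\rceil$. In particular, $\nu>m$ and $|\nu-n^*|\le w+1$. For $j<i$ within $2w$ of $n^*$, the same event gives
$$ir_i-jr_j=\tilde O\big(b\sqrt{i-j}\big),\qquad z_i^0-z_j^0=j^{-1/4}\big\{i-j+\tilde O(\sqrt{i-j})\big\}.\tag{4.20}$$

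Let $d=\lfloor\frac12\nu^{1/4}\log^2\nu\rfloor$. We claim that $\Lambda_{\nu+d}^0\le-c\log^2m$. The preceding estimates give this bound for $z_m^0+2$, and for $z_j^0-\log^2j$ when $j\le\nu+d$. For a pair in (2.6) with $j\le\nu-d$, they give it for the first entry of the minimum. If $j>\nu-d$, then $i-j\le2d$, and the second entry is $\tilde O(\nu^{-1/16})-\log^2j$. This proves the claim.

It follows that $\nu+d\in\mathcal W$, and by (4.12),
$$\pi^0\le\alpha_{\nu+d}^0+q_{\nu+d}^0\le\psi_m .$$
Averaging the lower bound in Lemma 4.3 and using part (i), we obtain $\mathsf EL_N=b\{1+o(1/n^*)\}$. With equal variances, $\hat\beta_n$ is independent of $e_n$, and hence of $\{N=n\}$. Therefore $\mathsf EL_N=b\,\mathsf E[n^*/N]$, and the last term of (4.19) has expectation $o(1)$.

By (4.14), $N\in\mathcal W$ outside an event of probability $\psi_m$. Let $n_2=\lfloor n^*\rfloor$ and $\tilde N=n_2r_{n_2}/b$. Outside an event of probability $\psi_m$, (4.9) and (4.20) give
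$$N=\tilde N+\tilde O(n^{*1/4}),\qquad N/n^*=1+o(1).$$
Now $\mathsf E\tilde N=n^*$, and
$$\mathsf{Var}(\tilde N)=2(n^*/p)^2\sum_{i\le n_2}h_{ii}^2=\{2\kappa+o(1)\}\,n^*.$$
The exceptional event is negligible by the Cauchy–Schwarz inequality. Indeed, $(N-n^*)^2/N\le N+n^{*2}$, and both this variable and $(\tilde N-n^*)^2$ have second moments bounded by a power of $n^*$, by (4.18) and normality. Hence $\mathsf E[(N-n^*)^2/N]\to2\kappa$, and (4.19) completes the proof. ∎

### 4.4. The lower bound

The argument is an information inequality in the tradition of Wolfowitz (1947). The one-sided risk constraint supplies the required local unbiasedness.

**Proof of Theorem 2.2.** Take $(f_i,\lambda)=(g_i,\kappa)$ in case (i) and $(f_i,\lambda)=(1,1)$ in case (ii). In both cases, $\bar f_n=p^{-1}\sum_ih_{ii}f_i$ is bounded and tends to $\lambda$, and $n^{-1}\sum_{i\le n}f_i^2\to\lambda$. For fixed real $t$, let $\mathsf P_t$ be the law with
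$$\sigma_i^2=\sigma^2\big/\big(1-tf_i/\sqrt{n^*}\big).$$
The risk constraint applies to $\mathsf P_t$ for all small $b$.

Under $\mathsf P_t$, the generalized least squares estimator is unbiased and independent of $e_n$. On $\{N=n\}$, it differs from $\tilde\beta$ by a function of $e_n$ and the randomization. The conditional risk given $N=n$ is therefore at least
$$\frac1n\,\mathsf{tr}\Big\{A_n\Big(\sum_{i\le n}\sigma_i^{-2}x_ix_i'\Big)^{-1}\Big\}\ge\frac{p^2}{n\sum_ih_{ii}\sigma_i^{-2}}\ge\frac{p\sigma^2}{n}\Big(1+\frac{t\bar f_n}{\sqrt{n^*}}\Big),$$
where we used $\mathsf{tr}(D)\,\mathsf{tr}(D^{-1})\ge p^2$ for positive definite $D$. Thus
$$\mathsf E_t\Big[\frac{n^*}N\Big(1+\frac{t\bar f_N}{\sqrt{n^*}}\Big);N<\infty\Big]\le1.\tag{4.21}$$

By (4.19) and the case $t=0$, we have $\mathsf E_0[(N-n^*)^2/N]\le\mathsf E_0[N-n^*]$. We may pass to a subsequence along which the right side has a finite limit $\Delta$. Put $\xi=(N-n^*)/\sqrt{n^*}$. Under $\mathsf P_0$, $\xi$ is tight, $\xi^-$ is bounded in $L^2$, and $\mathsf E_0\xi\to0$.

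Fix $\gamma>1$ and let $n_1=\lceil\gamma n^*\rceil$. The likelihood ratio of the first $n_1$ observations is
$$\mathcal L_t=\exp\{tW-t^2v/2+o(1)\},\qquad W=\frac1{2\sqrt{n^*}}\sum_{i\le n_1}f_i\Big(\frac{\varepsilon_i^2}{\sigma^2}-1\Big),\qquad v=\frac{\gamma\lambda}2 .$$
It is bounded in $L^4(\mathsf P_0)$, and $W$ is asymptotically $N(0,v)$. Along a further subsequence, $(\xi,W)$ converges in law to some $(\xi_\infty,W_\infty)$. Fatou's lemma gives $\mathsf E\xi_\infty^2\le\Delta$ and $\mathsf E\xi_\infty\le0$.

Let $H=(n^*/N)\,\mathsf I\{N\le n_1\}$ and $\xi'=\sqrt{n^*}(1-H)$. These depend only on the first $n_1$ observations and the randomization. Under $\mathsf P_0$, $\xi'-\xi\to0$ in probability, and
$$(\xi'^+)^2\le C_\gamma(N-n^*)^2/N .$$
Hence $\xi'^+\mathcal L_t$ is uniformly integrable.

By contiguity, $H\to1$ in $\mathsf P_t$-probability. By (4.21), $\mathsf E_tH\le1+o(1)$. It follows that $\mathsf E_t|H-1|\to0$. Restricting (4.21) to $\{N\le n_1\}$ now gives
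$$\mathsf E_0[\xi'\mathcal L_t]=\mathsf E_t\xi'\ge t\,\mathsf E_t[H\bar f_N]\longrightarrow t\lambda .$$
Using uniform integrability for the positive part and Fatou's lemma for the negative part, we conclude that
$$\mathsf E\big[\xi_\infty\exp(tW_\infty-t^2v/2)\big]\ge t\lambda\qquad\text{for every real }t.$$
Equality holds at $t=0$, because $\mathsf E\xi_\infty\le0$. Differentiating there gives $\mathsf E[\xi_\infty W_\infty]=\lambda$. By the Cauchy–Schwarz inequality, $\Delta\ge\lambda^2/v=2\lambda/\gamma$. Letting $\gamma\downarrow1$ proves both parts. ∎

## 5. Concluding Remarks

For regular designs, the assumption of equal variances can be removed from sequential bounded-risk regression while keeping both an exact risk bound and second-order efficiency. The smallest possible oversampling under equal variances is $2\kappa$, which depends only on the spread of the leverages.

The procedure was built to attain this constant. The pilot size $m_1$ produced by our estimates is far too large for practical use, and we make no claim about performance with small pilots. A version with a moderate, explicit pilot size would be valuable. It also remains open whether randomization can be avoided, and whether the results extend to unbounded regressors or to regressors that depend on past responses.
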